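# A Low-Sensitivity Approximation Scheme for $M^\natural$-Concave Maximization under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the output of a maximization algorithm must change when one element of the ground set is deleted. McMeel and Yoshida showed that large families of greedy algorithms for monotone submodular maximization can replace a constant fraction of their output. They asked whether $M^\natural$-concave (gross substitutes) functions, and the weighted assignment problem in particular, behave better.

For any $M^\natural$-concave function $f$ with $f(\emptyset)=0$ and any matroid constraint on $n$ elements, we give a randomized polynomial-time algorithm with expected approximation ratio $1-\varepsilon$ and worst-case sensitivity $O(\varepsilon^{-10}\log^5 n)$. The bound does not depend on the values of $f$. The result covers weighted matroid intersection, the weighted assignment problem, and welfare maximization with gross substitutes. We also show that the sensitivity must grow with $1/\varepsilon$, and that no bound polynomial in $\varepsilon^{-1}\log n$ is possible under two matroid constraints.

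## 1 Introduction

The $M^\natural$-concave functions are a subclass of the submodular functions with a matroid-like exchange property [18]. In economics they are the gross substitutes valuations [10, 14]. Maximizing such a function over the independent sets of a matroid includes weighted bipartite matching, maximum-weight branchings, weighted matroid intersection, and the allocation of goods among bidders with substitutable preferences.

These problems can be solved exactly in polynomial time, but their optimal solutions are fragile. Deleting one element can start a chain of exchanges that runs through the whole solution. This matters whenever a solution is recomputed after a small change in the data.

- When workers are assigned to jobs, the withdrawal of one candidate pair should not move most workers to new jobs.
- When goods are allocated to bidders, the loss of one good should not reassign most of the others.

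The *sensitivity* of an algorithm measures this effect. It is the largest expected change in the output caused by deleting one element (see Section 2.2).

McMeel and Yoshida [17] studied sensitivity for monotone submodular maximization under a cardinality constraint $k$. They proved $\Omega(k)$ lower bounds for broad classes of sequential and distributed algorithms, even at small curvature. Their final question was whether some natural class of submodular functions admits low sensitivity. They proposed $M^\natural$-concave functions as a candidate and the weighted assignment problem as a test case.

### 1.1 Our Contributions

Under a cardinality constraint, the answer follows quickly from the exchange property: an exact optimum can be chosen with sensitivity $2$ (Proposition 3.1). The assignment problem needs a general matroid constraint, and there exact algorithms have linear sensitivity. Our main result is that an arbitrarily small constant loss in value brings this down to polylogarithmic.

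**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there is a randomized algorithm with the following properties. Its input is an $M^\natural$-concave function $f\colon 2^E\to\mathbb R\cup\{-\infty\}$ with $f(\emptyset)=0$ and a matroid $M$ on $E$, both given by oracles. Let $n=|E|\ge2$.*

1. *It returns an independent set $S$ with $\mathbf E f(S)\ge(1-\varepsilon)\max\{f(O): O\text{ independent}\}$.*
2. *Its sensitivity is $O(\varepsilon^{-10}\log^5 n)$.*
3. *It uses $\mathrm{poly}(n,1/\varepsilon)$ oracle calls and operations on real numbers.*

*If an upper bound $N\ge n$ is fixed in advance, then a bound of $O(\varepsilon^{-10}\log^5N)$ also holds for the deletion of any set of rank at most one in $M$.*

**Corollary 1.2.** *The following problems have polynomial-time $(1-\varepsilon)$-approximation algorithms, in expectation, with sensitivity $O(\varepsilon^{-10}\log^5 n)$.*

1. *Maximum-weight common independent set of two matroids on $n$ elements, under deletion of an element.*
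2. *Maximum-weight bipartite matching and $b$-matching on $n$ edges, under deletion of an edge.*
3. *Welfare maximization with normalized gross substitutes valuations, under removal of a good. Here $n$ is a fixed upper bound on the number of bidder–good pairs.*

To our knowledge, no approximation scheme with sensitivity sublinear in the solution size was known for matroid intersection, even without weights. We also know of none with polylogarithmic sensitivity for weighted bipartite matching.

Proposition 3.2 gives two limits on the theorem. Sensitivity $\Omega(1/\varepsilon)$ is necessary already for bipartite matching. With a second matroid constraint, sensitivity $2^{\Omega(1/\varepsilon)}$ is necessary, and this is linear in $n$ when $\varepsilon=\Theta(1/\log n)$.

The algorithm treats $f$ as a buyer and $M$ as a seller, and has three phases.

- **Prices.** We compute a fractional market equilibrium in which the seller's supply grows very slightly with the price level. Each exchange then absorbs a fixed fraction of any disturbance, and the equilibrium is stable in $\ell_1$.
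- **Sampling.** We sample a set of elements from the fractional solution. It can be covered by few independent sets, and it still contains a near-optimal solution.
- **Auction.** We run a descending auction on the sample. Each round is nonexpansive in $\ell_1$, and sparsity makes polylogarithmically many rounds sufficient.

### 1.2 Related Work

Varma and Yoshida [22] introduced average sensitivity and studied it for graph problems, including spanning forests and matchings. Yoshida and Zhou [25] and Yoshida and Zhang [23] gave low-sensitivity approximation schemes for unweighted matching. The latter obtain sensitivity $\Delta^{O(1/\varepsilon)}$ on graphs of maximum degree $\Delta$. These works allow non-bipartite graphs, which we do not, but their methods rely on the graph structure. Kumabe and Yoshida [15] gave constant-factor algorithms for weighted matching that are Lipschitz in the weights.

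Fleming and Yoshida [9] and Yoshida and Zhang [24] proved polynomial and linear sensitivity lower bounds for approximation schemes for several other problems. Dütting et al. [6] maintain a $(1/4-\varepsilon)$-approximation with small recourse for monotone submodular functions under a matroid constraint. Their solution depends on the update history, so it does not give a sensitivity bound.

Several of our tools are adapted from earlier work.

- Price adjustment under gross substitutes is classical [1]. Softening a constraint to obtain a contraction is familiar from unbalanced optimal transport [4].
- The auction is a deferred acceptance procedure in the style of Kelso and Crawford [14]. We write it as an iterated monotone map, following Fleiner [8] and Hatfield and Milgrom [12]. Auctions for matroid intersection appear in [2, 13, 21].
- The sampling phase uses a union bound over flats, in the spirit of Karger [16], and a Poisson clock argument as in [3].
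- Splitting weights into shifted ranges is standard for matching [11], and has been done for matroid intersection [5].

The new ingredients are the supply function of Section 4.1 with its $\ell_1$ stability bound, and the use of a truncated auction as a stable rounding procedure.

### 1.3 Organization

Section 2 gives definitions and the known facts we use. Section 3 treats cardinality constraints and proves the lower bounds. Section 4 gives the algorithm when the singleton values lie in a bounded range. Section 5 removes this restriction and proves Theorem 1.1. Section 6 lists open problems, and Appendix A contains three deferred proofs.

## 2 Preliminaries

We write $S+e$ and $S-e$ for adding and removing an element, and $1_S$ for the indicator vector of $S$. For a vector $v$, let $v(S)=\sum_{e\in S}v_e$. We abbreviate $f(\{e\})$ to $f(e)$. The ground set has a fixed total order, which its subsets inherit.

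Running times count oracle calls, arithmetic operations, evaluations of $\exp$ and $\ln$, and draws of uniform random reals.

### 2.1 $M^\natural$-Concave Functions and Matroids

**Definition 2.1.** A function $g\colon\mathbb Z^E\to\mathbb R\cup\{-\infty\}$ is *$M^\natural$-concave* if the following holds for all $x,y$ with finite values and all $e$ with $x_e>y_e$. Either
$$g(x)+g(y)\le g(x-1_e)+g(y+1_e),$$
or there is $e'$ with $x_{e'}<y_{e'}$ such that
$$g(x)+g(y)\le g(x-1_e+1_{e'})+g(y+1_e-1_{e'}).$$
A set function is regarded as being $-\infty$ outside $\{0,1\}^E$.

When $x\ge y$, only the first alternative is available. So $M^\natural$-concave functions have diminishing returns. We use the following known facts, in which $f$ is an $M^\natural$-concave set function with $f(\emptyset)=0$.

- **(F1)** The function that is $0$ on the independent sets of a matroid and $-\infty$ elsewhere is $M^\natural$-concave. The class is closed under adding a linear function, restricting to a box, and taking direct sums [18].
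- **(F2)** The class is closed under supremal convolution, provided the result is never $+\infty$ [18, Theorem 6.15]. Hence, for every integer $C\ge1$,
$$F_C(m)=\max\Big\{\sum_{i=1}^C f(S_i):\ \sum_{i=1}^C1_{S_i}\le m\Big\}$$
is a nondecreasing $M^\natural$-concave function on $\mathbb Z_{\ge0}^E$. Indeed, it is the convolution of $C$ copies of $f$ with the zero function on $\mathbb Z^E_{\ge0}$.
- **(F3)** For any $p\in\mathbb R^E$, the greedy algorithm finds a maximizer of $f(S)-p(S)$ [20].
- **(F4)** If the two sets in Definition 2.1 satisfy $|x|\le|y|$, then the second alternative holds [19]. Consequently, setting $f(S)=-\infty$ for all $|S|>k$ preserves $M^\natural$-concavity.

For a matroid $M$ with rank function $r$, let $P(M)$ be the convex hull of its independent sets. It consists of the vectors $y\ge0$ with $y(L)\le r(L)$ for every flat $L$ [7].

For prices $p\in\mathbb R^E$, the *demand* $D(p)$ is the set that maximizes $f(S)-p(S)$. For priorities $\pi\in\mathbb R^E$, let $G(\pi)=G_M(\pi)$ be the independent set that maximizes $\pi(S)$. Of two tied sets, we always prefer the one that does not contain the first element of their symmetric difference. This rule is equivalent to a small fixed perturbation of the prices.

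An element with $p_e>f(e)$ is never demanded. The set $G(\pi)$ is found by the matroid greedy algorithm on the elements of positive priority. It therefore also maximizes $\sum_{e\in S}\varphi(\pi_e)$ for every nondecreasing $\varphi$ that vanishes on $(-\infty,0]$.

The next two lemmas are standard. We prove them in Appendix A for completeness.

**Lemma 2.1.** *If the price of one element $e$ is raised, then either $D$ is unchanged, or it loses $e$ and gains at most one other element. The same holds for $G$ when the priority of $e$ is lowered.*

Call two matroids $M,M'$ on the same ground set *close* if $|G_M(\pi)\triangle G_{M'}(\pi)|\le2$ for all $\pi$.

**Lemma 2.2.** *Turning a set of rank at most one into loops gives a close matroid. Also, $M/e$ and $M\setminus e$ are close for every element $e$.*

### 2.2 Sensitivity

**Definition 2.2.** The *earth mover's distance* $d_{\mathrm{EM}}$ between two random sets is the minimum of $\mathbf E|S\triangle S'|$ over all couplings. The *sensitivity* of an algorithm $\mathcal A$ on $(f,M)$ is
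$$\max_{e\in E}\ d_{\mathrm{EM}}\big(\mathcal A(f,M),\ \mathcal A(f^{\setminus e},M\setminus e)\big),$$
where $f^{\setminus e}$ is the restriction of $f$ to subsets of $E-e$.

This is the worst-case sensitivity of [17].

## 3 Exact and Nearly Exact Algorithms: A Warm-up

We begin with the constraint considered in [17].

**Proposition 3.1.** *Let $f$ be $M^\natural$-concave with $f(\emptyset)=0$. A deterministic polynomial-time algorithm maximizes $f$ subject to $|S|\le k$ and has sensitivity at most $2$.*

*Proof.* Restrict $f$ to sets of size at most $k$, using (F4), and return $D(0)$. Deleting $e$ has the same effect as giving it a very large price. Now apply Lemma 2.1. ∎

For general matroids, a chain of exchanges can be long. With three matroids it can also branch.

**Proposition 3.2.** *Let $d\in\{1,2\}$, and let $h\ge3$ be odd. There is a weighted intersection of $d+1$ partition matroids on $n=1+d+\dots+d^{h-1}$ elements on which every algorithm with expected ratio $1-\frac1{4h}$ has sensitivity at least $n/2$.*

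*Proof.* The elements are the nodes of a complete $d$-ary tree with levels $0,\dots,h-1$. A set is feasible if it contains no two adjacent nodes. A proper edge colouring with $d+1$ colours expresses this as $d+1$ partition matroids.

Let $w_j=1$ for $j<h-1$, and let $w_{h-1}=1/2$. Give each node at level $j$ the weight $w_jd^{-j}$. The weight of a set is then the expected sum of $w_j$ over the levels at which it meets a uniformly random root-to-leaf path.

On such a path, the unique best pattern is the set of even levels, which has value $h/2$. After the root is deleted, the unique best pattern is the set of odd levels, which has value $(h-1)/2$. In both cases every other pattern loses at least $1/2$.

The algorithm loses at most $1/8$ in expectation. So in each instance it shows the best pattern with probability at least $3/4$. Under any coupling, both best patterns appear with probability at least $1/2$, and then the outputs disagree along the whole path. Hence the outputs differ, in expectation, on at least half of every level. ∎

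The case $d=1$ is bipartite matching on a path, and gives the familiar $\Omega(1/\varepsilon)$ bound. The case $d=2$ gives $2^{\Omega(1/\varepsilon)}$.

## 4 Functions with Bounded Singleton Values

Throughout this section, $\varepsilon\le1/10$ and $N\ge\max\{|E|,1/\varepsilon\}$. We set
$$W=N^{2/\varepsilon},\qquad \delta=\frac{\varepsilon}{\ln N},\qquad \kappa=\frac{\varepsilon^3}{\ln^2N},\qquad \tau=N^{-2},\qquad u_{\max}=\frac{\ln W}{\delta}+1,$$
$$C=\Big\lceil \frac{12\ln N}{\varepsilon^2}\Big\rceil,\qquad J=\Big\lceil\frac{\ln W}{\varepsilon}\Big\rceil,\qquad T=\Big\lceil\frac{4C(1+\ln(NW))}{\varepsilon^2}\Big\rceil .$$
The function $f$ is monotone and $M^\natural$-concave, with $f(\emptyset)=0$ and $1\le f(e)<W$ for every $e$. We write $\mathrm{OPT}$ for its maximum over independent sets.

> **Algorithm 1.** $\mathsf{Bounded}(f,M)$
>
> 1. Discard the loops of $M$.
> 2. Compute $x\gets\mathsf{Prices}(f,M)$, as in Section 4.1.
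> 3. Put each $e$ into $Z$ independently with probability $1-\exp(-Cx_e)$.
> 4. Return $\mathsf{Auction}(f,M,Z)$, as in Section 4.3.

The goal of this section is the following theorem.

**Theorem 4.1.** *Algorithm 1 runs in time $\mathrm{poly}(N)$ and returns an independent set.*

1. *If $\mathrm{OPT}\ge N^2$, then the expected value of the output is at least $(1-O(\varepsilon))\mathrm{OPT}$.*
2. *If $M$ and $M'$ are close, then the outputs on $(f,M)$ and $(f,M')$ are at earth mover's distance $O(\varepsilon^{-10}\log^5N)$.*

### 4.1 A Stable Fractional Solution

A vector $u\in\mathbb R^E$ represents the prices $\exp(\delta u_e)$. Let $\xi_e$, for $e\in E$, be independent exponential random variables of mean $1$, and put $\pi=u+\xi$. Define the smoothed demand and supply by
$$X_e(u)=\Pr\big[e\in D(\exp(\delta\pi))\big],\qquad Y_e(u)=\mathbf E\big[\exp(\kappa\pi_e)\,\mathbf 1[e\in G(\pi)]\big].$$
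Here $\exp$ acts on each coordinate.

The factor $\exp(\kappa\pi_e)$ is what makes the equilibrium stable. It distorts the supply only slightly. Since $\mathbf E\exp(\xi_e/2)=2$, Jensen's inequality gives $\mathbf E\exp(\kappa\max_e\xi_e)\le(2N)^{2\kappa}$. So whenever all $u_e\le u_{\max}$,
$$\mathbf E\max_e\exp(\kappa\pi_e)\le\exp\big(2\varepsilon+\kappa+2\kappa\ln(2N)\big)\le\exp(3\varepsilon)\le1+4\varepsilon. \tag{1}$$

We first describe the effect of raising one price. The next two lemmas allow $M$ to have loops.

**Lemma 4.1.** *Let $\Delta X$ and $\Delta Y$ be the changes in $X$ and $Y$ when $u_e$ is raised by $\eta>0$.*

1. *We have $-\eta\le\Delta X_e\le0$ and $\Delta X_{e'}\ge0$ for $e'\ne e$. Moreover, $\sum_{e'\ne e}\Delta X_{e'}\le-\Delta X_e$.*
2. *We have $0\le\Delta Y_e\le(\exp(\eta)-1)Y_e(u)$ and $\Delta Y_{e'}\le0$ for $e'\neq e$. Moreover,*
$$-\sum_{e'\ne e}\Delta Y_{e'}\le(1-\kappa)\,\Delta Y_e .$$
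3. *If $u_e\le0$, then $Y_e(u)\le\exp(u_e)/(1-\kappa)$.*

*Proof.* Condition on all the noise except $\xi_e$. The element $e$ is demanded when $\pi_e$ is below some threshold, and $\xi_e$ has density at most $1$. Together with Lemma 2.1, this gives part 1.

For parts 2 and 3, we may assume that $e$ is not a loop. There is a threshold $t\ge0$ such that $G(\pi)$ is a fixed set $G_0\not\ni e$ for $\pi_e<t$ and a fixed set $G_1\ni e$ for $\pi_e>t$. By Lemma 2.1, $G_1$ is either $G_0+e$ or $G_0+e-e'$ for some $e'$. In the second case the two sets tie at $\pi_e=t$, so $\pi_{e'}=t$.

As a function of $v=u_e$, the conditional supply of $e$ is
$$A(v)=\frac1{1-\kappa}\begin{cases}\exp(\kappa t+v-t)& v\le t,\\ \exp(\kappa v)& v\ge t.\end{cases}$$
The only other supply that depends on $v$ is that of $e'$, if $e'$ exists. It equals $\exp(\kappa t)-B(v)$, where
$$B(v)=\exp(\kappa t)\min\{1,\exp(v-t)\}.$$
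For $v\le t$ we have $B=(1-\kappa)A$. For $v\ge t$, the function $B$ is constant while $A$ increases. Hence $0\le\Delta B\le(1-\kappa)\Delta A$.

The formula for $A$ also shows that $A(v+\eta)\le\exp(\eta)A(v)$, and that $A(v)\le\exp(v)/(1-\kappa)$ for $v\le0$. Averaging over the remaining noise completes the proof. ∎

Let $Q=Y-X$ be the excess supply. The following lemma is the source of stability.

**Lemma 4.2.** *For all $u,u'\in\mathbb R^E$,*
$$\|Y(u)-Y(u')\|_1\le\frac2\kappa\,\|Q(u)-Q(u')\|_1 .$$

*Proof.* Let $u''$ be the coordinatewise minimum of $u$ and $u'$. Let $H=\{e:u_e>u'_e\}$ and $H'=\{e:u'_e>u_e\}$.

Move from $u''$ to $u$ by raising the coordinates in $H$ one at a time. Let $V$ be the sum, over these steps, of the increase $\Delta Y_e$ in the coordinate being raised. By Lemma 4.1, each step increases the total supply on $H$ by at least $\kappa\Delta Y_e$, and does not increase the total demand on $H$. Each step also moves $Y$ by at most $2\Delta Y_e$ in $\ell_1$. Therefore
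$$\sum_{e\in H}\big(Q_e(u)-Q_e(u'')\big)\ge\kappa V,\qquad \|Y(u)-Y(u'')\|_1\le2V .$$

Moving from $u''$ to $u'$ raises only coordinates outside $H$. So $Q_e(u')\le Q_e(u'')$ for every $e\in H$, and
$$\kappa V\le\sum_{e\in H}\big(Q_e(u)-Q_e(u')\big).$$

Define $V'$ in the same way for $u'$ and $H'$. Since $H$ and $H'$ are disjoint, $\kappa(V+V')\le\|Q(u)-Q(u')\|_1$. Finally, $\|Y(u)-Y(u')\|_1\le2(V+V')$. ∎

Thus all approximate equilibria have nearly the same supply, and we may find one by any method.

> **Algorithm 2.** $\mathsf{Prices}(f,M)$
>
> 1. Set $u_e\gets\ln(\tau/2)$ for every $e$.
> 2. Compute estimates $\hat X,\hat Y$ of $X(u),Y(u)$ as averages over $\mathrm{poly}(N)$ fresh samples of $\xi$.
> 3. If $\hat X_e-\hat Y_e>3\tau$ for some $e$, increase that $u_e$ by $\tau/5$ and go to step 2.
> 4. Return $x=\hat Y$.

A coordinate is raised only when its element has been demanded in some sample. This requires $\exp(\delta u_e)\le f(e)$. Hence, at all times,
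$$u_e\le u_{\max}\qquad\text{and}\qquad\exp(\delta u_e)\le2f(e). \tag{2}$$
In particular, there are $\mathrm{poly}(N)$ iterations.

Call a run *accurate* if every estimate is within $\tau$ of its true value in every coordinate. The sampled quantities have second moment $O(1)$. By Chebyshev's inequality and a union bound, $\mathrm{poly}(N)$ samples per iteration make a run accurate with probability at least $1-N^{-2}$.

**Lemma 4.3.** *At the end of an accurate run, $-\tau\le X_e(u)-Y_e(u)\le5\tau$ for every $e$.*

*Proof.* The upper bound follows from the stopping rule. We show that the lower bound holds throughout the run.

It holds initially by part 3 of Lemma 4.1. Raising another coordinate does not decrease $X_e-Y_e$. When $u_e$ itself is raised, by $\eta=\tau/5$, we have $X_e-Y_e>\tau$ beforehand. By (1), $Y_e\le2$. So the difference falls by at most $\eta+2(\exp(\eta)-1)\le\tau$. ∎

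**Lemma 4.4.** *If $M$ and $M'$ are close, then accurate runs give vectors with $\|x-x'\|_1\le12/\kappa+6$. Here discarded loops have coordinate $0$.*

*Proof.* Let $u$ and $u'$ be the final price vectors. Extend each of them to $E$ by giving its discarded loops the value $u_{\max}$. Those elements are then neither demanded nor supplied, and the other coordinates of $X$ and $Y$ are unaffected.

Write $Y'$ for the supply under $M'$. The demand function $X$ is the same in both instances. By Lemma 4.3,
$$\|Y(u)-X(u)\|_1\le1,\qquad\|Y'(u')-X(u')\|_1\le1 .$$
By closeness and (1), $\|Y(u')-Y'(u')\|_1\le4$. Hence $\|Q(u)-Q(u')\|_1\le6$, and Lemma 4.2 gives $\|Y(u)-Y(u')\|_1\le12/\kappa$.

Finally, $x$ and $x'$ are within $\ell_1$ distance $1$ of $Y(u)$ and $Y'(u')$, respectively. The triangle inequality gives the claim. ∎

We next show that $x$ is nearly feasible and nearly optimal. In the statements about value, $E$ denotes the ground set after the loops have been discarded. Thus $f(e)\le\mathrm{OPT}$ for every $e$.

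**Lemma 4.5.** *In an accurate run, $x\in(1+5\varepsilon)P(M)$. If also $\mathrm{OPT}\ge N^2$, then there is a distribution $\mu$ on subsets of $E$ with marginals at most $x$ and $\mathbf E_\mu f\ge(1-O(\varepsilon))\mathrm{OPT}$.*

*Proof.* For a nonempty set $L$, inequality (1) gives
$$x(L)\le(1+4\varepsilon)r(L)+N\tau\le(1+5\varepsilon)r(L).$$

For the second statement, let $O$ be an optimal set. Write $p_e=\exp(\delta u_e)$ and $D=D(\exp(\delta\pi))$. Note that $N\le\varepsilon\,\mathrm{OPT}$.

The buyer prefers $D$ both to $\emptyset$ and to $O$. Also, $\exp(\delta\pi_e)\ge p_e$ and $\mathbf E\exp(\delta\pi_e)=p_e/(1-\delta)$. Taking expectations gives
$$\mathbf Ef(D)\ge\langle p,X\rangle,\qquad \mathbf Ef(D)\ge\mathrm{OPT}-\frac{p(O)}{1-\delta}+\langle p,X\rangle. \tag{3}$$

The set $G(\pi)$ is optimal for the weights $\exp(\delta\pi_e)\mathbf 1[\pi_e>0]$. These weights lie between $p_e-1$ and $p_e\exp(\delta\max_{e'}\xi_{e'})$. Therefore
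$$p(G(\pi))\ge\exp\big(-\delta\max_{e}\xi_{e}\big)\max\{p(O)-N,\,0\}.$$
We have $\mathbf E\max_e\xi_e\le1+\ln N$ and $Y_e\ge\Pr[e\in G(\pi)]$. By Jensen's inequality,
$$p(O)\le\exp(2\varepsilon)\langle p,Y\rangle+N .$$

By Lemma 4.3 and (2), $\langle p,Y\rangle\le\langle p,X\rangle+2\varepsilon\,\mathrm{OPT}$. Substituting in the second inequality of (3), and then using the first, gives
$$\mathrm{OPT}\le(1+O(\varepsilon))\,\mathbf Ef(D)+O(\varepsilon)\,\mathrm{OPT}.$$

To obtain $\mu$, delete from $D$ each element with $X_e>x_e$, independently with probability $1-x_e/X_e$. The stopping rule gives $X_e-x_e\le4\tau$. By submodularity, the expected loss is at most $4\tau\sum_ef(e)\le4\varepsilon\,\mathrm{OPT}$. ∎

### 4.2 Sampling a Sparse Instance

Let $m_e$, for $e\in E$, be independent Poisson variables with means $Cx_e$. The set $Z$ in Algorithm 1 has the same distribution as the support of $m$. Let $\mathcal E$ be the event that $m\in(1+6\varepsilon)C\cdot P(M)$.

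**Lemma 4.6.** *Suppose that $x\in(1+5\varepsilon)P(M)$, and that $\mu$ has marginals at most $x$. Then $\Pr[\mathcal E]\ge1-2N^{-2}$ and*
$$\mathbf E\,F_C(m)/C\ge(1-\varepsilon)\,\mathbf E_\mu f .$$

*Proof.* Let $L$ be a flat of rank $j\ge1$. The variable $m(L)$ is Poisson with mean at most $(1+5\varepsilon)Cj$. By Bernstein's inequality, it exceeds $(1+6\varepsilon)Cj$ with probability at most $\exp(-\varepsilon^2Cj/4)\le N^{-3j}$. There are at most $N^j$ flats of rank $j$. Summing over $j$ gives the first claim.

For the second claim, we interpolate between sampling whole sets and sampling single elements. For $s\in[0,1]$, let $m^s$ be the sum of two independent vectors:

- a vector of independent Poisson variables with means $sCx_e$;
- the sum of the indicator vectors of $\mathrm{Poisson}((1-s)C)$ independent samples from $\mu$.

The function $F_C$ is bounded, and
$$\frac{d}{ds}\mathbf EF_C(m^s)=C\,\mathbf E\Big[\sum_ex_e\big(F_C(m^s+1_e)-F_C(m^s)\big)-\sum_S\mu(S)\big(F_C(m^s+1_S)-F_C(m^s)\big)\Big].$$
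By (F2), $F_C$ is nondecreasing and has diminishing returns. Since $\mu$ has marginals at most $x$, the derivative is nonnegative.

At $s=0$, we can use the first $C$ sampled sets in the definition of $F_C$, or all of them if there are fewer. Hence
$$\mathbf EF_C(m)\ge\mathbf EF_C(m^0)\ge\mathbf E\min\{\mathrm{Poisson}(C),C\}\cdot\mathbf E_\mu f\ge(C-\sqrt C)\,\mathbf E_\mu f .$$
The claim follows because $C\ge\varepsilon^{-2}$. ∎

### 4.3 Rounding by a Short Auction

The seller now offers elements of $Z$ at decreasing prices. Put $a(j)=W\exp(-\varepsilon j)$, so that $a(J)\le1<a(J-1)$. For $c,b\in\{0,\dots,J\}^E$, define
$$\mathsf{Offer}(c)=G(\pi)\quad\text{with }\pi_e=(J-c_e)\mathbf 1[e\in Z],$$
$$\mathsf{Keep}(b)=D(p)\quad\text{with }p_e=a(b_e-1).$$
The counter $c_e$ records how many prices for $e$ have been rejected. The counter $b_e$ records how many have been offered.

> **Algorithm 3.** $\mathsf{Auction}(f,M,Z)$
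>
> 1. Set $c^0\gets0$.
> 2. For $t=0,\dots,T-1$:
>    - set $G_t\gets\mathsf{Offer}(c^t)$ and $b^t\gets c^t+1_{G_t}$;
>    - set $D_t\gets\mathsf{Keep}(b^t)$ and $c^{t+1}\gets b^t-1_{D_t}$.
> 3. Return $G_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

An element with $c_e=J$ is not offered. An element with $b_e=0$ has price above $W$ and is not kept. So all counters stay in $\{0,\dots,J\}$.

**Lemma 4.7.** *The maps $c\mapsto c+1_{\mathsf{Offer}(c)}$ and $b\mapsto b-1_{\mathsf{Keep}(b)}$ are monotone and nonexpansive in $\ell_1$. Moreover, $D_t\subseteq G_t$ for every $t$.*

*Proof.* Increase $c_e$ by one, and apply Lemma 2.1. If the offer is unchanged, the image increases by $1_e$. Otherwise the offer loses $e$ and gains at most one element $e'$, so the image increases by $1_{e'}$ or stays the same.

Increase $b_e$ by one, which lowers the price of $e$. If the kept set is unchanged, the image increases by $1_e$. Otherwise the kept set gains $e$ and loses at most one element $e'$, so again the image increases by $1_{e'}$ or stays the same.

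Both properties follow by joining any two vectors through their coordinatewise minimum. Since $c^1\ge0=c^0$, monotonicity gives $c^{t+1}\ge c^t$ for all $t$. This inequality says that $D_t\subseteq G_t$. ∎

**Lemma 4.8.** *Let $M$ and $M'$ be close. For every $t<T$, the auctions on $(f,M,Z)$ and $(f,M',Z')$ satisfy*
$$|G_t\triangle G_t'|\le(2T+1)\big(2|Z\triangle Z'|+2\big).$$

*Proof.* Loops are never offered, so they are never kept. We may therefore run both auctions on the common ground set, with the same map $\mathsf{Keep}$.

By closeness and Lemma 2.1, the two offers at any one vector $c$ differ in at most $\lambda=2|Z\triangle Z'|+2$ elements. By Lemma 4.7, each round increases the $\ell_1$ distance between the counters by at most $\lambda$. So this distance is always at most $T\lambda$. Applying Lemma 2.1 once more gives $|G_t\triangle G'_t|\le2T\lambda+\lambda$. ∎

It remains to show that $T$ rounds are enough. This is where the sparsity of $Z$ is used.

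**Lemma 4.9.** *Suppose that $1_Z\in2C\cdot P(M)$. Let $\nu$ be a distribution on subsets of $Z$ whose marginal vector $y$ lies in $\rho P(M)$, where $\rho\ge1$. Then*
$$\frac1T\sum_{t<T}f(G_t)\ge(1-\varepsilon)\Big(\frac{\mathbf E_\nu f}{\rho\exp(\varepsilon)}-N\Big).$$

*Proof.* Fix $t$. Let $q_e=a(c^t_e)$, and let $g_t=q(G_t\setminus D_t)$ be the total price of the rejected offers. Let $Z_t=\{e\in Z:c^t_e<J\}$.

The set $G_t$ maximizes $q$ over the independent subsets of $Z_t$, and $q_e\le1$ on $Z\setminus Z_t$. Hence $\langle q,y\rangle\le\rho\,(q(G_t)+N)$.

The buyer faces the price $q_e$ on $G_t$, and the price $\exp(\varepsilon)q_e$ elsewhere. Since $D_t\subseteq G_t$ is demanded, we have $f(D_t)\ge q(D_t)$ and
$$\mathbf E_\nu f\le f(D_t)-q(D_t)+\exp(\varepsilon)\langle q,y\rangle\le\rho\exp(\varepsilon)\big(f(D_t)+g_t+N\big). \tag{4}$$

Let $\sigma_t=g_t/(f(D_t)+g_t)$, with $\sigma_t=0$ if $g_t=0$. Then
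$$f(G_t)\ge f(D_t)=(1-\sigma_t)\big(f(D_t)+g_t\big).$$
By (4), it suffices to show that the average of $\sigma_t$ is at most $\varepsilon$.

Consider the potential $\Phi_t=\sum_{e\in Z_t}a(c^t_e)$. The assumption on $Z$ gives
$$\Phi_t\le2C\,q(G_t)\le2C\big(f(D_t)+g_t\big).$$
Each rejected offer has its counter increased, so $\Phi_t-\Phi_{t+1}\ge(1-\exp(-\varepsilon))g_t\ge\varepsilon g_t/2$. Thus, whenever $\Phi_t>0$,
$$\sigma_t\le\frac{4C}{\varepsilon}\cdot\frac{\Phi_t-\Phi_{t+1}}{\Phi_t}.$$
If $\Phi_t=0$, then nothing is offered and $\sigma_t=0$.

The potential starts at no more than $NW$, and it exceeds $1$ whenever it is positive. Each of the last fractions is at most $\ln(\Phi_t/\Phi_{t+1})$, except for at most one final fraction equal to $1$. Therefore
$$\sum_{t<T}\sigma_t\le\frac{4C}{\varepsilon}\big(1+\ln(NW)\big)\le\varepsilon T .$$
This completes the proof. ∎

### 4.4 Proof of Theorem 4.1

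Each $G_t$ is independent. The running time follows from (2), (F3), and the choice of $T$.

For part 1, condition on an accurate run. On the event $\mathcal E$ we have $1_Z\le m\in2C\cdot P(M)$. Let $\nu$ be the uniform distribution on the $C$ sets that attain $F_C(m)$. These sets lie in $Z$, and the marginals of $\nu$ are at most $m/C\in(1+6\varepsilon)P(M)$. So Lemma 4.9 applies with $\rho=1+6\varepsilon$ and $\mathbf E_\nu f=F_C(m)/C$.

We always have $F_C(m)/C\le f(E)\le N\cdot\mathrm{OPT}$. By Lemmas 4.5 and 4.6,
$$\mathbf E\big[\mathbf 1_{\mathcal E}\,F_C(m)/C\big]\ge(1-O(\varepsilon))\mathrm{OPT}-2N^{-1}\mathrm{OPT}.$$
Part 1 follows, since $N\le\varepsilon\,\mathrm{OPT}$ and a run is accurate with probability at least $1-\varepsilon$.

For part 2, run Algorithm 2 independently on the two instances. Inaccurate runs contribute at most $2N^{-2}\cdot N$ to the expected distance.

When both runs are accurate, draw $Z$ and $Z'$ using the same uniform variables. By Lemma 4.4,
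$$\mathbf E|Z\triangle Z'|\le C\|x-x'\|_1=O(C/\kappa).$$
Use the same $t$ in both auctions. By Lemma 4.8, the expected distance between the outputs is $O(TC/\kappa)$. Since $T=O(\varepsilon^{-5}\log^2N)$, this is $O(\varepsilon^{-10}\log^5N)$. ∎

## 5 General Functions

We first remove the bound on singleton values. Let $f$ be monotone, and let $\varepsilon$, $N$ and $W$ be as in Section 4.

The algorithm splits the elements into bands by value. Only the highest band that contains a non-loop matters for the approximation. The lower bands are solved as well, because a deletion may make one of them the highest.

> **Algorithm 4.** $\mathsf{Banded}(f,M)$
>
> 1. Draw $s$ uniformly from $[0,1)$. Discard the elements with $f(e)=0$.
> 2. For $i\in\mathbb Z$, let $E_i=\{e:W^{i+s}\le f(e)<W^{i+s+1}\}$ and $H_i=\bigcup_{j>i}E_j$.
> 3. For each nonempty $E_i$, run Algorithm 1 on the restriction of $f/W^{i+s}$ to $E_i$, with the matroid $M_i=(M/H_i)|E_i$.
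> 4. Return the union of the outputs.

We contract every element of the higher bands, whether or not it was selected. This prevents a change in one band from cascading through the others.

Let $K$ be a set of rank at most one in $M$. Let $M_i'$ be the matroid of band $i$ after $K$ is deleted, with the elements of $K\cap E_i$ added back as loops. The following lemma is proved in Appendix A.

**Lemma 5.1.** *For every $s$, we have $M_i=M_i'$ for all but at most two indices $i$. For those indices, $M_i$ and $M_i'$ are close.*

**Lemma 5.2.** *Algorithm 4 returns an independent set of expected value at least $(1-O(\varepsilon))\mathrm{OPT}$. Deleting $K$ changes its output by $O(\varepsilon^{-10}\log^5N)$ in earth mover's distance.*

*Proof.* The output for band $i$ is independent in $M/H_i$, so the union is independent in $M$.

For the value, assume that $\mathrm{OPT}>0$. Let $e^*$ be a non-loop of largest singleton value, and let $E_i$ be its band. The set $H_i$ contains only loops, so $M_i=M|E_i$.

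Since $\log_WN^2=\varepsilon$, with probability $1-\varepsilon$ we have $f(e^*)\ge N^2W^{i+s}$. In that case, the lower bands have total singleton value at most $NW^{i+s}\le\varepsilon\,\mathrm{OPT}$. So the optimum of band $i$ is at least $(1-\varepsilon)\mathrm{OPT}$, and it is at least $N^2$ after scaling. Part 1 of Theorem 4.1 applies. By monotonicity, the other bands can only add value.

For the sensitivity, use the same $s$ in both runs. Algorithm 1 discards loops, so its output distributions coincide in every band with $M_i=M_i'$. Couple these outputs identically. Apply part 2 of Theorem 4.1 to the at most two remaining bands. ∎

**Proof of Theorem 1.1.** We run the algorithm with $\varepsilon$ divided by a sufficiently large constant.

For general $f$, let $\bar f(S)=\max_{S'\subseteq S}f(S')$. This is the restriction of $F_1$ to $\{0,1\}^E$. It is therefore finite, monotone and $M^\natural$-concave, and it can be evaluated by (F3). It has the same maximum as $f$ over independent sets.

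Run Algorithm 4 on $\bar f$ to obtain a set $S$. Return the best subset of $S$, namely the demand of $f$ at price $0$ on $S$ and a prohibitive price elsewhere. This set is independent and has value $\bar f(S)$. By Lemma 2.1, the last step at most doubles distances.

If a bound $N$ is fixed in advance, replace it by $\max\{N,\lceil1/\varepsilon\rceil\}$ and apply Lemma 5.2. If the original $N$ is below $1/\varepsilon$, the stated sensitivity bound is trivial, since the outputs differ in at most $n$ elements.

If no bound is given, draw $\omega$ uniformly from $[0,1)$ and use $N=2^{\lceil\omega+\log_2n\rceil}<4n$ in the same way. Deleting one element changes this value with probability at most $\log_2\frac n{n-1}\le\frac2n$. This adds at most $2$ to the sensitivity. ∎

**Proof of Corollary 1.2.** For part 1, let $f(S)$ be the weight of $S$ if $S$ is independent in the first matroid, and $-\infty$ otherwise. This function is $M^\natural$-concave by (F1). Let $M$ be the second matroid. Part 2 is the case of two partition matroids.

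For part 3, let the elements be the bidder–good pairs. Let $f$ be the direct sum of the valuations, which is $M^\natural$-concave by [10] and (F1). Let $M$ allow each good to be used at most once. The pairs that contain a given good form a set of rank one, so the last statement of Theorem 1.1 applies. ∎

## 6 Conclusion

We have shown that $M^\natural$-concave maximization under one matroid constraint has an efficient approximation scheme with polylogarithmic worst-case sensitivity. Several questions remain.

First, the exponents in our bound are far from the lower bound $\Omega(1/\varepsilon)$, and we have not tried to optimize them. What is the right dependence on $\varepsilon$ and $n$?

Second, Lemma 4.1 uses the fact that two elements exchanged in a matroid have the same priority at the moment of exchange. This fails for general $M^\natural$-concave functions. Does the theorem extend to the sum of two such functions?

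Finally, our auction has few rounds, but our computation of prices is sequential. It would be interesting to obtain the same guarantees in the distributed setting considered in [17].

## Appendix A: Deferred Proofs

### A.1 Lemma 2.1

Let $\hat p$ be obtained from $p$ by raising $p_e$. Add the tie-breaking perturbation to both vectors, so that $S=D(p)$ and $\hat S=D(\hat p)$ are unique maximizers. If $e\notin S$ or $e\in\hat S$, then $S=\hat S$.

Otherwise $e\in S\setminus\hat S$. Definition 2.1 gives sets $R=S-e+e'$ and $\hat R=\hat S+e-e'$, where $e'$ may be absent, such that
$$f(R)+f(\hat R)\ge f(S)+f(\hat S).$$
Neither $R$ nor $\hat S$ contains $e$, so $\hat p(R)+p(\hat R)=p(S)+\hat p(\hat S)$. Therefore
$$\big(f(R)-\hat p(R)\big)+\big(f(\hat R)-p(\hat R)\big)\ge\big(f(\hat S)-\hat p(\hat S)\big)+\big(f(S)-p(S)\big).$$
Uniqueness of the maximizers forces $\hat S=R$.

By (F1), the statement for $G$ is the special case of the matroid's indicator function with prices $-\pi$. ∎

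### A.2 Lemma 2.2

Let $K$ have rank at most one. The set $G(\pi)$ contains at most one element of $K$. Turning the other elements of $K$ into loops does not change $G(\pi)$. Turning the remaining element into a loop has the same effect as lowering its priority to $0$. By Lemma 2.1, this changes at most two elements.

For the second statement, if $e$ is a loop then $M/e=M\setminus e$. Otherwise, the optimal set of $M/e$ is $G_M(\pi)-e$ with $\pi_e$ very large, and the optimal set of $M\setminus e$ is $G_M(\pi)$ with $\pi_e=0$. By Lemma 2.1, these sets differ in at most one element. ∎

### A.3 Lemma 5.1

If no band contains a non-loop of $K$, then no $M_i$ changes. Otherwise, let $i_0$ be the highest band that contains one, and call this element $e$.

For $i>i_0$ we have $M_i=M_i'$. For $i=i_0$, the matroid $M_i'$ is obtained from $M_i$ by turning a set of rank at most one into loops. These two matroids are close by Lemma 2.2.

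Now let $i<i_0$. The sets $H_i$ and $(H_i\setminus K)+e$ have the same span, and the elements of $K\cap E_i$ are loops in both $M_i$ and $M'_i$. On $E_i\setminus K$, the two matroids are the restrictions of
$$M/\big((H_i\setminus K)+e\big)\qquad\text{and}\qquad M/(H_i\setminus K).$$
They are close by Lemma 2.2.

They are equal if $H_i\setminus K$ spans $e$. They are also equal if $(H_i\cup E_i)\setminus K$ does not span $e$. The sets $H_i\setminus K$ grow as $i$ decreases, so at most one index satisfies neither condition. ∎
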